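# Random token splitting and the horizon of data-limited scaling laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Cagnetta, Raventós, Ganguli and Wyart predict the data-limited scaling exponent $\gamma/(2\beta)$ from the decay exponents of conditional entropy ($\gamma$) and token correlations ($\beta$). Their prediction rests on a threshold: lag $n$ becomes usable after about $n^{2\beta}$ training tokens. We determine how far this threshold can be lowered when a positive fraction of the words is written, independently at random, as either one token or two. For any stationary text in which such words occur regularly enough, splitting smooths the correlations over about $\sqrt n$ lags. If sampling noise is white across lags, a linear filter then resolves lag $n$ from $n^{2\beta-1/2}$ samples, up to a factor $\sqrt{\log n}$. For every $\beta>3/4$, we construct a random language, with root-mean-square correlation exponent $\beta$, on which no estimator improves this power. If also $0<\gamma<1$ and $2\beta-\frac32\le\gamma\le2\beta-1$, the construction realizes both exponents, and the optimal data-limited exponent over all learners is exactly $\gamma/(2\beta-\frac12)$. This region contains the values measured on TinyStories. At one edge of it, splitting raises $\beta$ by $1/4$ while changing neither $\gamma$ nor the optimal exponent.

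## 1. Introduction

How much text does a learner need before it can use a distant token? Cagnetta et al. (2026) turn an answer to this question into a theory of neural scaling laws. If correlations at lag $n$ have size $n^{-\beta}$, they rise above the sampling noise $P^{-1/2}$ of $P$ tokens when $P\asymp n^{2\beta}$. If a context of length $n$ leaves an excess entropy $n^{-\gamma}$, and learning within the usable context is fast, the excess loss decays as $P^{-\gamma/(2\beta)}$. The prediction agrees with transformer experiments on two corpora. The authors close by asking whether another class of learners could have a larger exponent.

Their threshold examines one lag at a time. Yet lags are counted in tokens, and a given stretch of text need not always take the same number of tokens. When this number fluctuates, a dependence at a fixed distance in the text is spread over many lags. Each of them displays only part of the evidence.

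We quantify this effect for independent random splitting of words, and obtain three results.

1. **A lower threshold for general text.** Splitting ties together about $\sqrt n$ neighboring lags. Under white sampling noise, pooling them lowers the threshold to $n^{2\beta-1/2}\sqrt{\log n}$ (Theorem 1 and Corollary 2).
2. **A matching lower bound.** For every $\beta>3/4$, there is a language on which every estimator needs order $n^{2\beta-1/2}$ samples (Theorem 4).
3. **An exact loss exponent.** On a family of languages covering the region stated in the abstract, the best exponent of any learner is
$$\alpha=\frac{\gamma}{2\beta-\frac12}>\frac{\gamma}{2\beta}.\tag{1}$$
A polynomial-time learner attains it from a single stream (Theorem 5). This result needs no assumption on sampling noise, fast learning or computational hardness.

At the TinyStories values of $\gamma$ and $\beta$, our language has optimal exponent $0.258$, whereas $\gamma/(2\beta)=0.185$.

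### 1.1 Additional related works

**Learning beyond the correlation horizon.** The horizon argument comes from Cagnetta and Wyart (2024). On the Random Hierarchy Model, convolutional networks improve on it by sharing weights across positions (Cagnetta et al., 2025), and clustering learned latents gives a sample complexity independent of depth (Korchinski et al., 2026). These are the closest earlier improvements, and both use the tree structure of that model. Our upper bound assumes no grammar, and our lower bounds cover all algorithms.

**Information and learning curves.** Dębowski (2025) derives lower bounds on scaling laws from Hilberg's hypothesis, without using $\beta$. We use the standard relation between cumulative prediction loss and information about the parameters (Haussler and Opper, 1997; Bialek et al., 2001; Han et al., 2024). Before splitting, the learning rate of our model is a familiar balance of bias and variance. What is new is that, after splitting, it equals (1) throughout the family.

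**Random timing.** Our splitting is a simplified form of BPE-dropout (Provilkov et al., 2020). That timing errors act as a low-pass filter is classical (Balakrishnan, 1962), and our pooling weights form the maximally flat filter of Herrmann (1971). We know of no earlier application of these ideas to the scaling horizon.

## 2. Notation and setup

For a stationary stream $(X_i)$ over a finite vocabulary, let
$$H_n=H(X_{n+1}\mid X_{1:n}),\qquad C_{\mu\nu}(n)=\mathbb P\{X_0=\mu,X_n=\nu\}-\mathbb P\{X_0=\mu\}\mathbb P\{X_n=\nu\}.$$
Write $H_\infty=\lim H_n$, and $\|\cdot\|$ for the operator norm. The hypotheses of Cagnetta et al. (2026) are $H_n-H_\infty\asymp n^{-\gamma}$ and $\|C(n)\|\asymp n^{-\beta}$. The loss $\mathcal L_n(P)$ is the expected log-loss on an independent test stream, with a context of $n$ tokens, after training on $P$ consecutive tokens. Logarithms are natural. Constants in $\lesssim$ and $\asymp$ never depend on $n$ or $P$.

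**Random splitting.** Let $(W_t)_{t\in\mathbb Z}$ be any stationary sequence of *words* from a finite set. Some word types are *splittable*. Each occurrence of a splittable word is written as a fixed pair of tokens with probability $q\in(0,1)$, using independent coins. All other occurrences are written as one token.

Let $\ell_t\in\{1,2\}$ be the length of word $t$. The stream $X$ is the output seen from a typical token: an event has probability equal to the expected number of tokens of word $0$ from which it is seen, divided by $\mathbb E\ell_0$. The coins may belong to a tokenizer that sometimes skips a merge, or to a writer choosing freely between two spellings.

We assume that splittable words occur regularly: for some $\delta>0$ and $A>1$,
$$\mathbb P\{\text{fewer than }\delta m\text{ of }W_1,\dots,W_m\text{ are splittable}\}\lesssim m^{-A}.\tag{S}$$

## 3. Theory: the correlation horizon of a split stream

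We state the results here and in Section 4, and prove them in the appendices.

**Smoothness across lags.** Given the words, the token distance between two of them is a shifted binomial variable. At distance $n$ its spread is of order $\sqrt n$, so finer structure in $C$ is erased.

**Theorem 1.** *Assume (S). For all large $n$ there are weights $(h_j)_{|j|\le n/2}$, depending only on $n,q,\delta,A$, such that*
$$\Big\|C(n)-\sum_jh_jC(n+j)\Big\|\lesssim n^{1-A},\qquad \sum_jh_j^2\lesssim\sqrt{\frac{\log n}{n}}.$$

**Sampling noise.** To use several lags, we need to know how their errors are related. Write $\mathcal Fg(\omega)=\sum_mg_me^{im\omega}$. We say that unbiased estimates $\widehat C_P(m)$ have *noise exponent* $\sigma\in[0,1)$ if, for all $\mu,\nu$ and all finitely supported $g$,
$$\operatorname{Var}\sum_mg_m\widehat C_P(m)_{\mu\nu}\lesssim\frac1P\int_{-\pi}^{\pi}|\mathcal Fg(\omega)|^2|\omega|^{-\sigma}\,d\omega.\tag{N}$$
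For a single lag, this is the usual noise level $P^{-1/2}$. We call the case $\sigma=0$ *white*. It holds in two standard settings:

- The sampling model of Cagnetta et al. (2026, Appendix B), with $P$ independent pairs per lag, when different lags are sampled independently.
- A single stream with bounded spectral density and absolutely summable fourth cumulants, with counts centered at the true token frequencies (see Appendix A).

**Corollary 2.** *Assume (S) and (N). The pooled estimate $\widetilde C(n)=\sum_jh_j\widehat C_P(n+j)$ satisfies*
$$\mathbb E\|\widetilde C(n)-C(n)\|^2\lesssim\frac1P\Big(\frac{\log n}{n}\Big)^{(1-\sigma)/2}+n^{2-2A}.$$
*In particular, if $A>\beta+1$ and the noise is white, its root-mean-square error is $o(n^{-\beta})$ whenever $P\gg n^{2\beta-1/2}\sqrt{\log n}$.*

**Consequence for the horizon.** Every $\sigma<1$ gives a polynomial gain over $n^{2\beta}$. For white noise and $\beta>3/4$, correlations are resolved up to lag $P^{1/(2\beta-1/2)-o(1)}$. Inserting this horizon into the fast-learning ansatz suggests (1). That step is heuristic for general text, so we now turn to languages on which it can be proved.

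## 4. Verification on a solvable language

Fix $\gamma>0$ and $w\in[0,\frac12]$ with $w<\gamma$. For each $j\ge0$, divide the lags $[2^j,2^{j+1})$ into *blocks* of $2^{\lfloor wj\rfloor}$ consecutive lags. Give each block $B$ an independent fair sign $\theta_B$, and set
$$J_k=\theta_BJ_B\quad(k\in B),\qquad J_B=2^{-j(1+\gamma)/2},\qquad a_k=\arctan J_k.$$
The signs $\theta$ are drawn once and specify the language. Learners know $\gamma$ and $w$, but not $\theta$.

Let $(U_t)$ be independent fair signs. Given $U$, let $(Y_t)$ be independent signs with means
$$f_t=\tfrac12\sin S_t,\qquad S_t=\sum_{k\ge1}a_kU_{t-k}.$$
The word $W_t=(U_t,Y_t)$ is written as one token $[uy]$ or as two tokens $[u\,\cdot][\cdot\,y]$, with equal probability. The vocabulary has eight tokens, and (S) holds for every $A$. Define
$$\beta_0=\frac{1+\gamma}2,\qquad \beta=\frac34+\frac{\gamma-w}2,\qquad z=1+\gamma-w=2\beta-\frac12.\tag{2}$$
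The allowed parameters correspond exactly to $\beta>\frac34$ and $2\beta-\frac32\le\gamma\le2\beta-1$.

### 4.1 Language statistics

**Theorem 3.** *The split stream has the following properties.*

1. *$\mathbb E_\theta\|C(n)\|^2\asymp n^{-2\beta}$, and $\|C(n)\|\le n^{-\beta+o(1)}$ for almost every $\theta$.*
2. *If $\gamma<1$, then $H_n-H_\infty\asymp n^{-\gamma}$ for almost every $\theta$.*

*The unsplit stream $W$ has the same properties with $\beta_0$ in place of $\beta$.*

Splitting averages $n^{1/2-w}$ independent signs, which reduces the squared correlation from $n^{-1-\gamma}$ to $n^{-z-1/2}$. One sign can still be learned from $n^z$ tokens. The ratio between $\|C(n)\|^{-2}$ and the true data requirement is therefore about $\sqrt n$ for every $w$.

Appendix D gives a variant with $n^{-\beta}\lesssim\|C(n)\|\le n^{-\beta+o(1)}$ at all large lags, almost surely.

### 4.2 The threshold is optimal

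**Theorem 4.** *Let $\beta>3/4$, $w=\frac12$ and $\gamma=2\beta-1$. Give an estimator either $P$ consecutive tokens, or $P$ independent pairs at every lag, independently across lags. There is $c>0$ such that, for large $n$ and $P\le cn^{2\beta-1/2}$, its output $\widetilde C$ satisfies*
$$\mathbb E\|\widetilde C-C(n)\|^2\ge cn^{-2\beta},$$
*where the expectation includes $\theta$.*

The white-noise threshold in Corollary 2 is thus optimal up to the factor $\sqrt{\log n}$.

### 4.3 Optimal learning curves

Let $\mathcal L_n^*(P)$ be the infimum of $\mathbb E_\theta\mathcal L_n(P)$ over all learners. The entropy rate $H_\infty$ does not depend on $\theta$, because the law of $f_t$ does not.

**Theorem 5.** *Let $\gamma<1$ and $\alpha=\gamma/(2\beta-\frac12)$. Uniformly for $1\le n\le P$,*
$$\mathcal L_n^*(P)-H_\infty\asymp n^{-\gamma}+P^{-\alpha}.\tag{3}$$
*A learner using polynomially many arithmetic operations attains this order. The same holds for the unsplit stream, with the same $\alpha$.*

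**Collapse and autoregressive loss.** The right side of (3) equals $n^{-\gamma}\big(1+(P/n^z)^{-\alpha}\big)$. Up to constants, the curves therefore collapse in the variable $P/n^{2\beta-1/2}$. Averaging over $n\le T$ gives an optimal autoregressive excess loss of order $T^{-\gamma}+P^{-\alpha}$. This is of order $P^{-\alpha}$ for $P^{1/z}\le T\le P$.

**Dependence on tokenization.** Take $w=0$, so that every coupling has its own sign. Then $\alpha=\gamma/(2\beta_0)$, and the formula of Cagnetta et al. is exactly optimal on the unsplit text. Splitting loses no information and leaves $\gamma$ and $\alpha$ unchanged, but it gives $\beta=\beta_0+\frac14$. The same formula now underestimates the optimal exponent of the same text.

**Measured values.** The TinyStories pair $(\gamma,\beta)=(0.325,0.88)$ is realized by $w=0.065$. The central WikiText pair $(0.265,0.94)$ lies outside our region, but its error interval meets it. At $w=0$, the two measured values of $\gamma$ give $\beta=0.91$ and $0.88$, against the measured $0.88\pm0.06$ and $0.94\pm0.16$. This places the construction in the relevant range, without showing that either corpus resembles it.

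## 5. Conclusions

Under random splitting, the correlation at one lag understates the evidence available about that lag. With white sampling noise and $\beta>3/4$, the guaranteed saving in data is a factor $\sqrt n$, up to logarithms, and no larger power can be guaranteed. On our languages the saving carries over exactly to the loss, whose optimal exponent is $\gamma/(2\beta-\frac12)$. The learner that attains it measures distance in words and pools lags within blocks. Whether either feature raises the exponent of trained networks is an experimental question.

## Limitations

Theorem 1 needs independent splitting. We do not prove it for deterministic BPE on arbitrary text, and its constants deteriorate when splitting is rare. In a single stream, positive non-summable correlations can make the noise non-white. Corollary 2 then gives a smaller gain, provided (N) holds with some $\sigma<1$, and we prove sharpness only for $\sigma=0$. Equation (1) is a theorem about the languages of Section 4. Other languages can be easier or harder to learn.

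## References

- Balakrishnan, A. V. (1962). On the problem of time jitter in sampling. *IRE Trans. Inf. Theory* 8.
- Bartlett, M. S. (1946). On the theoretical specification and sampling properties of autocorrelated time-series. *Suppl. J. R. Stat. Soc.* 8.
- Bialek, W., Nemenman, I., Tishby, N. (2001). Predictability, complexity, and learning. *Neural Comput.* 13.
- Cagnetta, F., Wyart, M. (2024). Towards a theory of how the structure of language is acquired by deep neural networks. *NeurIPS*.
- Cagnetta, F., Favero, A., Sclocchi, A., Wyart, M. (2025). Scaling laws and representation learning in simple hierarchical languages: Transformers vs. convolutional architectures.
- Cagnetta, F., Raventós, A., Ganguli, S., Wyart, M. (2026). Deriving neural scaling laws from the statistics of natural language. arXiv:2602.07488.
- Dębowski, Ł. (2025). From Zipf's law to neural scaling through Heaps' law and Hilberg's hypothesis. arXiv:2512.13491.
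- Han, Y., Jiang, T., Wu, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.
- Haussler, D., Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* 25.
- Herrmann, O. (1971). On the approximation problem in nonrecursive digital filter design. *IEEE Trans. Circuit Theory* 18.
- Korchinski, D. J., Favero, A., Wyart, M. (2026). Learn from your own latents and not from tokens: A sample-complexity theory. arXiv:2605.27734.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Provilkov, I., Emelianenko, D., Voita, E. (2020). BPE-dropout: Simple and effective subword regularization. *ACL*.
- Salem, R., Zygmund, A. (1954). Some properties of trigonometric series whose terms have random signs. *Acta Math.* 91.

## Appendix A. Pooling correlations across lags

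**The filter.** Put
$$M=\lfloor n/2\rfloor,\qquad \eta=\tfrac45q(1-q)\delta,\qquad D=\Big\lceil\frac{A\log n}{\log(1+\eta)}\Big\rceil,\qquad x=\sin^2(\omega/2).$$
Define $h$ by $\mathcal Fh(\omega)=\mathbb P\{\mathrm{Bin}(M,x)\le D\}$. This is an even trigonometric polynomial of degree at most $M$, with values in $[0,1]$, and $\sum_jh_j=1$. Markov's inequality, applied to $(1+\eta)^{\mathrm{Bin}}$ and to $2^{-\mathrm{Bin}}$, gives
$$1-\mathcal Fh\le(1+\eta)^{-D}e^{\eta Mx},\qquad \mathcal Fh\le2^De^{-Mx/2}.\tag{4}$$
Let $\Omega=2\pi\sqrt{D/M}$. Since $x\ge\omega^2/\pi^2$, the second bound gives $\mathcal Fh\le e^{-(\omega/\Omega)^2}$ for $\Omega\le|\omega|\le\pi$. Hence
$$\int_{-\pi}^\pi|\mathcal Fh|^2|\omega|^{-\sigma}d\omega\lesssim\Omega^{1-\sigma}\lesssim\Big(\frac{\log n}n\Big)^{(1-\sigma)/2}.\tag{5}$$

Let $b_N$ be the mass function of $\mathrm{Bin}(N,q)$. Then
$$|\mathcal Fb_N|=(1-4q(1-q)x)^{N/2}\le e^{-2q(1-q)Nx}.$$
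If $N\ge\delta n/5$, then $2q(1-q)N\ge\eta M$, so (4) gives $(1-\mathcal Fh)|\mathcal Fb_N|\le n^{-A}$. By Fourier inversion,
$$\sup_k\Big|b_N(k)-\sum_jh_jb_N(k+j)\Big|\le\begin{cases}n^{-A}&\text{if }N\ge\delta n/5,\\ 1&\text{always.}\end{cases}\tag{6}$$

**Proof of Theorem 1.** Let $N_m$ count the splittable words among $W_1,\dots,W_{m-1}$. Let $E_{i,i',m}$ be the event that token $i$ of word $0$ is $\mu$ and token $i'$ of word $m$ is $\nu$. Conditioning on $W,\ell_0,\ell_m$ shows that, for $k\ge2$,
$$\mathbb P\{X_0=\mu,X_k=\nu\}=\frac1{\mathbb E\ell_0}\sum_{m\ge1}\mathbb E\sum_{i\le\ell_0,\,i'\le\ell_m}\mathbf 1_{E_{i,i',m}}\,b_{N_m}\big(k-(\ell_0-i)-(m-1)-i'\big).$$
A term vanishes unless $m\le k\le2m+1$. For $|k-n|\le n/2$ and large $n$, only $n/5+1\le m\le3n/2$ can contribute. For each such $m$, (S) gives $N_m\ge\delta n/5$ outside an event of probability $O(n^{-A})$.

By (6), filtering changes each of these $O(n)$ terms by $O(n^{-A})$. It leaves the product of marginals unchanged, since $\sum_jh_j=1$. The vocabulary is fixed, so this entrywise bound proves the first claim. The second is (5) with $\sigma=0$ and Parseval's identity. ∎

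**Proof of Corollary 2.** Theorem 1 bounds the bias. Assumption (N) and (5) bound the variance. ∎

**White noise in one stream.** This is the calculation of Bartlett (1946). Let $\phi_i,\psi_i$ be the centered indicators of $X_i=\mu$ and $X_i=\nu$. Take $\widehat C_P(m)_{\mu\nu}=P^{-1}\sum_{i=1}^P\phi_i\psi_{i+m}$, which uses $P+m$ tokens. The sum in (N) is $P^{-1}\sum G_{ij}\phi_i\psi_j$, with $\sum G_{ij}^2=P\sum g_m^2$. Moreover,
$$\operatorname{Cov}(\phi_i\psi_j,\phi_k\psi_l)=\mathbb E\phi_i\phi_k\,\mathbb E\psi_j\psi_l+\mathbb E\phi_i\psi_l\,\mathbb E\psi_j\phi_k+\operatorname{cum}(\phi_i,\psi_j,\phi_k,\psi_l).$$
The first two kernels are bounded on $\ell^2(\mathbb Z^2)$ when the spectral density is bounded. The third is bounded by Schur's test when the cumulants are absolutely summable. The variance is therefore $O(\sum g_m^2/P)$.

## Appendix B. Correlations of the solvable language

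### B.1 Basic estimates

There are $\asymp m^{1-w}$ blocks below lag $m$. For a block $B$ at lags of order $m$,
$$|B|J_B^2\asymp m^{-z},\qquad\text{and}\qquad\sum_{k\ge m}J_k^2\asymp m^{-\gamma}.$$
The sum of $|B|^2J_B^2$ over the blocks in $[2^j,2^{j+1})$ is at most $2^{-(\gamma-w)j}$.

For signs with means $f,g$, the KL divergence lies between $\frac12(f-g)^2$ and $(f-g)^2/(1-g^2)$. Suppose $f'_t$ is built from other couplings $J'$, independent of $U$. Since sine and arctangent are 1-Lipschitz,
$$\mathbb E_U\,\mathrm{KL}(f_t\|f_t')\le\tfrac43\mathbb E_U(f_t-f'_t)^2\le\sum_k(J_k-J_k')^2.\tag{7}$$
Put $\kappa=\prod_k\cos a_k>0$, which does not depend on $\theta$. Factorizing $\mathbb E[U_{t-k}e^{iS_t}]$ gives
$$\mathbb E[U_{t-k}Y_t]=\tfrac\kappa2J_k.\tag{8}$$

We use two standard facts about independent fair signs (O'Donnell, 2014). The Poincaré inequality states that $\operatorname{Var}F\le\frac14\sum_s\mathbb E(F-F^s)^2$, where $F^s$ has sign $s$ flipped. Bonami's inequality states that $\|F\|_p\le(p-1)\|F\|_2$ for $p\ge2$ and $F$ of degree at most two.

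**Lemma 6.** *Let $\Lambda=1+\sup_\omega|\mathcal FJ(\omega)|$. Then $\mathbb E_\theta\Lambda^2<\infty$.*

*Proof.* We follow Salem and Zygmund (1954). The lags in $[2^j,2^{j+1})$ contribute a trigonometric polynomial of degree below $2^{j+1}$. By Bernstein's derivative inequality, its supremum is at most twice its maximum on a grid of $O(2^j)$ points. At each point it is a sum of independent signs whose squared coefficients total at most $2^{-(\gamma-w)j}$. Hoeffding's inequality and a union bound show that the supremum has $L^2$ norm $O(\sqrt{j+1}\,2^{-(\gamma-w)j/2})$. This is summable in $j$. ∎

**Lemma 7.** *Fix $\theta$. For finitely supported $(c_t)$, both $\mathbb E(\sum c_tf_t)^2$ and $\mathbb E(\sum c_tY_t)^2$ are $O(\Lambda^2\sum c_t^2)$. For an interval $I$ of $N$ times, let $T_B=\sum_{t\in I}Y_tV_t$, where $V_t=\sum_{k\in B}U_{t-k}$. Then*
$$\mathbb ET_B=\tfrac\kappa2N|B|J_B\theta_B,\qquad\operatorname{Var}T_B\lesssim\Lambda^2N|B|.$$

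*Proof.* Set $J_k=0$ for $k\le0$. Flipping $U_s$ gives
$$f_t-f_t^s=\frac{J_{t-s}^2}{1+J_{t-s}^2}\sin S_t+U_s\frac{J_{t-s}}{1+J_{t-s}^2}\cos S_t.$$
The first coefficient sequence is summable, and the second differs from $J$ by a summable sequence. Both convolutions therefore have norm $O(\Lambda)$ on $\ell^2$. For every $U$ and every $c$,
$$\sum_s\Big(\sum_tc_t(f_t-f_t^s)\Big)^2\lesssim\Lambda^2\sum_tc_t^2.\tag{9}$$
As $\mathbb Ef_t=0$, the Poincaré inequality proves the claim for $f$. Replacing $f$ by $Y$ adds a conditional variance of at most $\sum c_t^2$.

For $F=\sum_{t\in I}f_tV_t$, we have
$$F-F^s=\sum_{t\in I}V_t(f_t-f_t^s)+2U_s\sum_{t\in I\cap(s+B)}f_t^s.$$
By (9), the expected squares of the first term sum over $s$ to $O(\Lambda^2N|B|)$. The process $f^s$ has the same law as $f$. So the second term contributes $O(\Lambda^2\sum_s|I\cap(s+B)|)=O(\Lambda^2N|B|)$. Replacing $f$ by $Y$ adds at most $N|B|$. The mean follows from (8). ∎

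### B.2 Proof of Theorem 3, part 1

**Words.** Each word is uniform on its four values, and its centered functions are spanned by $U,Y,UY$. For $m\ge1$, the sign $U_m$ is independent of $(W_0,Y_m)$. Also $\mathbb E[U_0Y_0Y_m]=0$, by the symmetry $(U,Y)\mapsto(-U,-Y)$. Every covariance between $W_0$ and $W_m$ is therefore a fixed linear combination of $J_m$ and $\mathbb E[Y_0Y_m]$.

Put $r_m=\sum_{k\ge1}J_kJ_{k+m}$. Expanding the product of sines gives, for $m\ge3$,
$$\mathbb E[Y_0Y_m]=\frac{\kappa^2}8\Big[\prod_k(1+J_kJ_{k+m})-\prod_k(1-J_kJ_{k+m})\Big]=\frac{\kappa^2}4r_m+O(r_m^2+m^{-1-\gamma}).\tag{10}$$
The last step takes logarithms, using $|J_kJ_{k+m}|\le\frac12$, $|r_m|\le\sum J_k^2$ and $\sum_kJ_k^2J_{k+m}^2\lesssim m^{-1-\gamma}$.

**Tokens.** A token has one of three *roles*: whole word, first half or second half. The roles form an irreducible aperiodic Markov chain, independent of the words, with uniform stationary law. A token $\mu$ specifies a role and an indicator $\chi_\mu$ of the word.

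Let $K_n(m)$ be the probability that tokens $0$ and $n$ have the roles of $\mu$ and $\nu$ and lie $m$ words apart. Then
$$C_{\mu\nu}(n)=\sum_mK_n(m)\operatorname{Cov}\big(\chi_\mu(W_0),\chi_\nu(W_m)\big)+\varepsilon_n,\tag{11}$$
where $\varepsilon_n$ is exponentially small and independent of $\theta$. Explicitly, $K_n(m)=\frac16\mathbb P\{\ell_1+\dots+\ell_{m-1}=n-i\}$, with $i\in\{1,2,3\}$ fixed by the roles.

For large $n$, the kernel $K_n$ is supported on $[n/3,n]$, is bounded by $O(n^{-1/2})$, and has mass tending to $1/9$. By Chebyshev's inequality, mass at least $1/18$ lies within $O(\sqrt n)$ of $2n/3$. Write $K_n(B)=\sum_{m\in B}K_n(m)$.

**Linear term.** Every block has $K_n(B)\lesssim n^{w-1/2}$, and $O(n^{1/2-w})$ blocks carry mass $1/18$. With Cauchy–Schwarz, these facts give $\sum_BK_n(B)^2\asymp n^{w-1/2}$. Hence
$$\mathbb E_\theta\Big(\sum_mK_n(m)J_m\Big)^2=\sum_BJ_B^2K_n(B)^2\asymp n^{-2\beta}.\tag{12}$$
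For $\mu=[+\,\cdot]$ and $\nu=[\cdot\,+]$, equation (11) reads
$$C_{\mu\nu}(n)=\tfrac\kappa8\sum_B\theta_BJ_BK_n(B)+\varepsilon_n.\tag{13}$$
This proves the lower bound on $\mathbb E_\theta\|C(n)\|^2$.

**Quadratic term.** Let $K\ge0$ have mass at most one and support in $[n/3,n]$. Put $\rho=\sup_{k\ge1,B'}J_{B'}^2K(B'-k)$, and expand $Q=\sum_mK(m)r_m$ in the signs $\theta$.

Its constant term is at most $\sum_{|B|>n/3}|B|J_B^2$. For large $n$, this vanishes if $w=0$ and is $O(n^{-\gamma/w})$ otherwise. Since $\beta w\le\gamma/4+3w/4<\gamma$, it is $O(n^{-\beta})$.

For $B$ before $B'$, the coefficient of $\theta_B\theta_{B'}$ is $J_BJ_{B'}\sum_{k\in B}K(B'-k)$. By Cauchy–Schwarz, its square is at most $\rho J_B^2|B|\sum_{k\in B}K(B'-k)$. Summing over $B'$ and then over $B$ gives at most $\rho\sum_B|B|^2J_B^2\lesssim\rho$. Thus
$$\mathbb E_\theta Q^2\lesssim\rho+n^{-2\beta}.$$
For $K=K_n$, we have $\rho\lesssim n^{-z-1/2}=n^{-2\beta}$. For a point mass at $n$, we have $\rho\lesssim n^{-1-\gamma}$, and so $\mathbb E_\theta r_n^2\lesssim n^{-1-\gamma}$.

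**Conclusion.** By Bonami's inequality, the remainder in (10) has $L^p$ norm $O_p(m^{-1-\gamma})$, and $1+\gamma>\beta$. Applying the same inequality to the linear and quadratic terms gives $\mathbb E_\theta\|C(n)\|^p\lesssim_pn^{-p\beta}$ for every $p\ge2$. Markov's inequality and Borel–Cantelli give the almost sure bound. For the unsplit stream, the same conclusions follow from (8), (10), $|J_n|\asymp n^{-\beta_0}$ and the bound on $r_n$. ∎

### B.3 Proof of Theorem 4

Since $w=\frac12$, some block $B$ has $K_n(B)\gtrsim1$ and $J_B\asymp n^{-\beta}$. Reveal all other signs $\theta_{-B}$. By (13), the risk is at least a constant times
$$n^{-2\beta}\,\mathbb E\operatorname{Var}(\theta_B\mid\text{data},\theta_{-B})\ge n^{-2\beta}\big(1-2I(\theta_B;\text{data}\mid\theta_{-B})\big),$$
where the last step is Pinsker's inequality. Let primes denote the language with $\theta_B$ flipped. By convexity, the information is at most the expected KL divergence between the two laws of the data. It suffices to bound this by $O(Pn^{-z})$.

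For consecutive tokens, reveal $U$ and the coins. At most $P$ values of $Y$ are observed, so (7) gives the bound $4P|B|J_B^2\lesssim Pn^{-z}$.

For independent pairs, reveal the roles, the two words and their distance $m$. A word has at most two tokens, so the probabilities of distance $m$ sum to at most two over all token lags. Distance zero carries no information. For $m\ge1$, each value of $(W_0,W_m)$ has probability at least $1/64$. Bounding KL by $\chi^2$, the total divergence is at most a constant times
$$P\sum_{m\ge1}\Big[(J_m-J_m')^2+(\mathbb Ef_0f_m-\mathbb Ef_0'f_m')^2\Big].$$
By duality, Lemma 7 gives $\sum_{m\in\mathbb Z}(\mathbb E\,gf_m)^2\lesssim\Lambda^2\mathbb Eg^2$ for every $g\in L^2$, and likewise for $f'$. With $g=f_0-f_0'$, stationarity gives
$$\mathbb Ef_0f_m-\mathbb Ef'_0f'_m=\mathbb E\,gf_m+\mathbb E\,gf'_{-m}.$$
By (7), the divergence is $O\big(P(\Lambda^2+\Lambda'^2)|B|J_B^2\big)$. Averaging with Lemma 6 gives $O(Pn^{-z})$. ∎

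## Appendix C. Conditional entropies and learning curves

Throughout this appendix, $\gamma<1$.

### C.1 From tokens to words

Condition on the infinite past, and let $t$ index the word of the next token. After a first half, that token is $[\cdot\,y]$ with probability $(1+yf_t)/2$. Otherwise, it is $[u\,\cdot]$ with probability $1/4$ and $[uy]$ with probability $(1+yf_t)/8$. A predictor's loss minus $H_\infty$ is the expected KL divergence of this law from its prediction. This has two consequences.

**(a)** Let $J'$ be supported on lags below $m\le n/3$, and independent of the test stream given $\theta$. A context of $n$ tokens determines $f'_t$. Using $f_t'$ in place of $f_t$ has excess loss at most $\mathbb E\sum_k(J_k-J'_k)^2$, by (7).

**(b)** With probability $1/3$, independently of the words, the context ends in a first half. Number that word $n+1$. The predictor must then predict $Y_{n+1}$, and its context is a function of $U_{1:n+1}$, $Y_{1:n}$ and independent coins.

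For the unsplit stream, (a) is unchanged, and the prediction task in (b) occurs at every position. The proofs below therefore cover both streams.

### C.2 Proof of Theorem 3, part 2

Truncating $J$ in (a) gives the upper bound. For the lower bound, fix $\theta$ with $\Lambda<\infty$ and set
$$d_i=H(Y_{i+1}\mid U_{\ge1},Y_{1:i})-H(Y_{i+1}\mid U).$$
By (b), $H_n-H_\infty\ge d_n/3$. Stationarity makes $d_i$ nonincreasing, and (7) gives $d_i\lesssim(i+1)^{-\gamma}$. The chain rule and the independence of the $U_s$ give
$$\sum_{i=0}^{M-1}d_i=I(U_{\le0};Y_{1:M}\mid U_{\ge1})\ge\sum_{-M<s\le0}I(U_s;Y_{1:M}).$$
For each such $s$, let $Z=\sum_{t=1}^MJ_{t-s}Y_t$. Pinsker's inequality, Cauchy–Schwarz, (8) and Lemma 7 yield
$$I(U_s;Y_{1:M})\ge\tfrac12\mathbb E\big(\mathbb E[U_s\mid Y_{1:M}]\big)^2\ge\frac{(\mathbb EU_sZ)^2}{2\,\mathbb EZ^2}\gtrsim\Lambda^{-2}\sum_{t=1}^MJ_{t-s}^2\gtrsim\Lambda^{-2}M^{-\gamma}.$$
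Hence, for $M>n$,
$$Md_n\ge\sum_{i=n}^{M-1}d_i\ge c_1\Lambda^{-2}M^{1-\gamma}-c_2n^{1-\gamma}.$$
Taking $M$ to be a large multiple of $n$ gives $d_n\gtrsim n^{-\gamma}$. The constant depends on $\theta$ only through an upper bound on $\Lambda$. ∎

### C.3 Proof of Theorem 5

**The learner.** Given words $1,\dots,2N$, take $I=(N,2N]$ in Lemma 7. For each block with lags at most $N$, set $\widehat\theta_B=\operatorname{sign}T_B$. Chebyshev's inequality and Lemma 6 give, on average over $\theta$,
$$\mathbb P\{\widehat\theta_B\ne\theta_B\}\lesssim\frac1{N|B|J_B^2}.\tag{14}$$
From $P$ tokens we can read $2N$ complete words, with $N=\lfloor P/4\rfloor-1$. Let $m$ be the largest power of two not exceeding $\min(n/3,N^{1/z})$. Since $z>1$, we have $m\le N$. Use the estimated signs below lag $m$ and zero couplings elsewhere. By (a) and (14), the excess loss is
$$O\big(m^{1-w}/N+m^{-\gamma}\big)=O(m^{-\gamma})=O(n^{-\gamma}+P^{-\alpha}).$$
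If no such $m$ exists, then $n$ or $P$ is bounded, and zero couplings suffice.

**Lower bound.** Every learner has $\mathcal L_n\ge H_n$. Since $\Lambda$ is bounded by a constant with probability at least $1/2$, Section C.2 gives the term $n^{-\gamma}$.

For the other term, let $\mathcal D$ consist of the entire $U$ sequences of the training and test streams, together with $P$ consecutive training values of $Y$ covering the training tokens. From here on, $Y$ denotes the test sequence. Define
$$e_i=I(\theta;Y_{i+1}\mid\mathcal D,Y_{1:i})=H(Y_{i+1}\mid\mathcal D,Y_{1:i})-H(Y_{i+1}\mid\theta,U).$$
By (b), every learner has average excess loss at least $e_n/3$. By stationarity, $e_i$ is nonincreasing. For $M>n$, the chain rule gives
$$Me_n\ge I(\theta;\mathcal D,Y_{1:M})-I(\theta;\mathcal D,Y_{1:n}).\tag{15}$$

To bound the second term, choose a power of two $m\asymp P^{1/z}$. The signs below lag $m$ have entropy $O(m^{1-w})$. Given them, the remaining information is at most the expected divergence from the model truncated at $m$. By (7), this is $O((P+n)m^{-\gamma})$. Since $n\le P$ and $(1-w)/z=1-\alpha$,
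$$I(\theta;\mathcal D,Y_{1:n})\le c_3P^{1-\alpha}.$$

To bound the first term, apply (14) to the first $M$ test words. For a small constant $c$ and large $M$, every sign at lags below $cM^{1/z}$ is recovered with error probability at most $1/4$. There are $\asymp M^{1-\alpha}$ such signs, and they are independent. Fano's inequality gives
$$I(\theta;\mathcal D,Y_{1:M})\ge\sum_BI(\theta_B;\widehat\theta_B)\ge c_4M^{1-\alpha}.$$
Taking $M$ to be a large constant multiple of $P$ in (15) gives $e_n\gtrsim P^{-\alpha}$. ∎

## Appendix D. A lower bound on correlations at every large lag

Cut $\mathbb Z$ by a stationary renewal process whose interval lengths satisfy $\mathbb P\{L>k\}=(k+1)^{-1-\beta}$. Give each interval an independent fair sign, and let $R_t$ be the sign at time $t$. Then $\mathbb E[R_0R_m]$ is the probability that $0$ and $m$ share an interval, which is $\asymp m^{-\beta}$. Take $R$ independent of everything else, and replace $U_t$ by $(U_t,R_t)$ in the spelling of word $t$. The vocabulary now has fourteen tokens.

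Each new word covariance either vanishes or carries the factor $\mathbb E[R_0R_m]$, so the upper bounds of Section B.2 persist. The token observable equal to $R$ on first halves, and zero elsewhere, has covariance $\sum_mK_n(m)\mathbb E[R_0R_m]\asymp n^{-\beta}$. Thus, almost surely,
$$n^{-\beta}\lesssim\|C(n)\|\le n^{-\beta+o(1)}.$$

The past and future of $R$ are independent given the current sign and the remaining length of its interval. This pair has finite entropy. The excess conditional entropies of $R$ are therefore summable, and being nonincreasing, they are $O(1/n)$. The law of $R$ is known, so predicting it adds $O(1/n)=O(n^{-\gamma})$ to the upper bounds of Appendix C. Revealing $R$ leaves the lower bounds unchanged. Hence Theorem 4, part 2 of Theorem 3, and equation (3) also hold for this variant.
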